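# Limits of Computable Error Bounds in the BTL Model with Parametric Utility Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Xu assess a questionnaire in the parametric Bradley–Terry–Luce (BTL) model by the trace of its inverse design matrix. This trace describes the Euclidean minimax error only above a sample-size threshold, and only up to a factor depending on the dynamic range $B$. We show that, unless P = NP, no criterion computable in polynomial time removes either limitation.

For well-replicated questionnaires, the trace determines the minimax risk within the factor $\kappa(B)=(1+B)^2/(4B)$. Every smaller factor is NP-hard to achieve, even when the design matrix is the identity and the coherence level is nearly one. For large budgets, minimizing the trace gives a questionnaire within the same factor of the best one, and no polynomial-time design method has a better guarantee. With $d$ parameters and order $d\log d$ responses, the risk is NP-hard to approximate within $d^{c(B)}$, where $c(B)>0$ for every $B>1$ and $c(B)\to1$ as $B\to\infty$. The trace always achieves a factor $O_B(d)$.

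These results rest on a reduction that places the worst-case Fisher information matrix at either end of its possible range, in all directions simultaneously. We also prove the trace lower bound without any condition on sample size or coherence.

## 1 Introduction

A questionnaire for preference elicitation has to be judged before the responses are collected. In the BTL model with a linear-in-parameter utility, a query is a vector $q$, and the decision maker (DM) prefers the first alternative with log odds $q^\top\theta$. The information in a response depends on the unknown $\theta$. A natural measure of quality is therefore the minimax risk over all $\theta$ whose log odds are bounded by $\log B$.

Li and Xu [1] relate this risk to the design matrix $W$, the average of $qq^\top$ over the $N$ responses. Their Theorem 3.1 gives a lower bound of order $\operatorname{tr}(W^{-1})/N$ once $N$ passes a threshold involving the coherence of the design. Beyond a further threshold, their Corollary 4.2 shows that the maximum likelihood estimator (MLE) meets this bound with high probability, up to logarithms and a factor depending on $B$. Their Remark 3.1 accordingly points to minimizing $\operatorname{tr}(W^{-1})$ as a design rule.

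Two gaps remain. The factor depending on $B$ is exponential in the largest log odds, and the risk is not determined below the thresholds. Since $W/4$ is merely the Fisher information matrix (FIM) of a completely indifferent DM, one might expect a finer criterion to close both gaps. We ask:

*Can a criterion computable in polynomial time describe the minimax risk more accurately than $\operatorname{tr}(W^{-1})$, or lead to better questionnaires?*

Design-dependent minimax bounds were obtained for ranking by Shah et al. [2], and for generalized linear models on a Euclidean ball by Lee and Courtade [3]. Han, Goyal and Ma [4] derive a lower bound for comparison designs from the van Trees inequality, above a sample size that absorbs the prior. The weakness of designs tuned to an indifferent DM is well known in marketing [5]. Proposed remedies include minimax designs for logistic models [6, 7], locally optimal BTL designs [8], and pessimistic planning in logistic bandits [9]. Known hardness results for optimal design, such as [10, 11], concern linear models with a discrete choice of design points. We know of no earlier approximation threshold for the minimax risk or the minimax design problem in the logistic model. The hardness proved here persists when the budget is so large that rounding is irrelevant.

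Our reduction is related to the hardness of maximizing a norm over a polytope [12], and to gaps between subspaces that contain a sign vector and subspaces far from all sign vectors [13]. Those gaps are scalar, whereas we need one in the positive semidefinite order. We obtain it from the colouring gap of Feige et al. [14] by a recursive composition in the spirit of graph products [15]. For small samples we add the moment-matching method of [16, 17], which Aiyer and Shao [18] have applied to repeated comparisons in heterogeneous populations. For design we use a pruning argument from the theory of membership comparable sets [19, 20].

### 1.1 Main contributions

- **Large samples.** The best polynomial-time approximation factor for the minimax risk is exactly $\kappa(B)$, and the trace attains it (Theorems 3.1 and 4.2). The same threshold holds for the worst-case query-wise Cramér–Rao bound and the other classical information criteria (Theorem 4.1).
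- **Small samples.** For each fixed $B$, the trace lower bound holds at every sample size and is accurate within $O_B(d)$ (Theorem 3.1). Every polynomial-time criterion errs by a power of $d$ on some questionnaires with bounded coherence, and the exponent tends to one as $B$ grows (Theorem 4.3).
- **Design.** The A-optimal rule is asymptotically within $\kappa(B)$ of the minimax-optimal questionnaire. No polynomial-time rule has a smaller ratio (Theorem 4.4).

All impossibility statements assume P ≠ NP.

Section 2 fixes the model. Section 3 gives the guarantees of the trace criterion, and Section 4 gives the computational lower bounds. Section 5 lists what remains open. The main proofs are in Section 6, and the auxiliary lemmas are proved in Appendix A.

We write $\|x\|_H^2=x^\top Hx$ and use $\preceq$ for the positive semidefinite order. Total variation distance is denoted by TV. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $B$ only.

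## 2 Model Setup

### 2.1 Questionnaires and Minimax Risk

We use the model of [1] with unit noise scale and homogeneous equality constraints. The parameter $\theta$ lies in the null space $\mathcal V$ of the constraint matrix, with the inherited Euclidean norm. We write $d=\dim\mathcal V$, which is $d_\theta$ in [1]. A query vector is the projection onto $\mathcal V$ of the feature difference of two alternatives. All matrices act on $\mathcal V$.

Put $b=\log B$ and $\Psi(\eta)=\log(1+e^\eta)$.

**Definition 2.1.** A *pool* is a list $(q_\alpha)_{\alpha\in[m]}$ of query vectors spanning $\mathcal V$, with repetitions allowed. Its parameter set is
$$\Theta_B=\{\theta\in\mathcal V:\ |q_\alpha^\top\theta|\le b\text{ for all }\alpha\}.$$
A *questionnaire* presents query $\alpha$ exactly $n_\alpha\ge0$ times, and $N=\sum_\alpha n_\alpha$. It is *full* if every $n_\alpha\ge1$, and *uniform* if all $n_\alpha$ are equal. The responses are independent Bernoulli variables with means $\Psi'(q_\alpha^\top\theta)$.

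Full questionnaires are the setting of the theorems in [1]. Any list of vectors can be realized by comparing alternatives with a baseline whose features are zero. Zero counts occur only in the design problem. There the dynamic range is bounded over the candidate pool, as in [1, Section 5.3].

Define
$$W=\frac1N\sum_\alpha n_\alpha q_\alpha q_\alpha^\top,\qquad \mathcal I(\theta)=\frac1N\sum_\alpha n_\alpha\Psi''(q_\alpha^\top\theta)\,q_\alpha q_\alpha^\top .$$
The coherence level is $\mu_Q=d^{-1}\max_\alpha q_\alpha^\top W^{-1}q_\alpha$. With $v_B=\Psi''(b)=B/(1+B)^2$, we have
$$v_BW\preceq\mathcal I(\theta)\preceq\tfrac14W\qquad(\theta\in\Theta_B).\tag{2.1}$$
The ratio of the two ends is $\kappa=\kappa(B)=1/(4v_B)$. The *minimax risk* and the *trace criterion* are
$$\mathcal R=\inf_{\hat\theta}\sup_{\theta\in\Theta_B}\mathbb E_\theta\|\hat\theta-\theta\|_2^2,\qquad F=\frac{4\operatorname{tr}(W^{-1})}{N}.$$

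### 2.2 Computational Conventions

An input consists of rational features, a rational constraint matrix, and the counts or the budget. The constant $B$ is fixed. To *approximate $\mathcal R$ within $\gamma$* is to output a number $L$ with $L\le\mathcal R\le\gamma L$.

If this task is NP-hard, then every valid lower or upper bound computable in polynomial time is off by more than $\gamma$ on some input, unless P = NP. We use one result from complexity theory.

**Proposition 2.1** (Feige et al. [14]). *There are $c_0>0$ and a polynomial-time map from Boolean formulas to 5-regular graphs with the following property. A satisfiable formula gives a 3-colourable graph. An unsatisfiable formula gives a graph in which every 3-colouring leaves at least a fraction $c_0$ of the edges monochromatic.*

## 3 Guarantees of the Trace Criterion

We first establish the accuracy against which the lower bounds will be measured.

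**Theorem 3.1.** *Let $B>1$. For a full questionnaire, put $\omega=v_B^{-3}\sum_\alpha n_\alpha^{-1}$. Then*
$$\frac{F}{1+4\pi^2/(b^2\min_\alpha n_\alpha)}\ \le\ \mathcal R\ \le\ \kappa F\,\min\big\{\kappa d,\ (1+\sqrt\omega)^2\big\}.\tag{3.1}$$

The proof is in Section 6.1.

**Remark 3.1.**

(i) The trace approximates $\mathcal R$ within $O_B(d)$ for every full questionnaire. The factor tends to $\kappa$ as $\sum_\alpha n_\alpha^{-1}\to0$.

(ii) For fixed $B$, the left side is of order $\operatorname{tr}(W^{-1})/N$ at every sample size. This removes the coherence-dependent threshold from the expectation bound in [1, Theorem 3.1]. The proof also covers the inhomogeneous constraints of [1], with $b$ replaced by their $\log(B/B_0)$.

## 4 Computational Lower Bounds

### 4.1 The Fisher Information Matrix

Our first result says that it is hard to tell which end of (2.1) describes the worst case.

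**Theorem 4.1.** *Fix $\varepsilon>0$. There is a polynomial-time map from Boolean formulas to pools whose uniform questionnaires have $W=I$ and $\mu_Q\le1+\varepsilon$, and satisfy the following for every $B>1$.*

*(i) If the formula is satisfiable, then $\mathcal I(\theta)=v_BW$ for some $\theta\in\Theta_B$.*

*(ii) If it is unsatisfiable, then $\mathcal I(\theta)\succeq\frac14B^{-\varepsilon}W$ for every $\theta\in\Theta_B$.*

*If the bound on $\mu_Q$ is dropped and $W$ is only required to be a multiple of $I$, all attributes can be taken binary.*

The proof is in Section 6.2.

**Remark 4.1.**

(i) Let $\Phi$ be positive, nonincreasing in the order $\preceq$, homogeneous of degree $-1$, and efficiently computable. Examples are the A-, D- and E-criteria and the query-wise Cramér–Rao bound $\max_\alpha q_\alpha^\top\mathcal I^{-1}q_\alpha$. By (2.1), $\Phi(W/4)$ approximates $\max_{\Theta_B}\Phi(\mathcal I(\theta))$ within $\kappa$. By Theorem 4.1, every smaller factor is NP-hard.

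(ii) General features are essential. In the pairwise ranking model, give each item the score $0$ or $b$ at random. Then $\mathbb E\,\mathcal I(\theta)=\frac12(\frac14+v_B)W$. Jensen's inequality now determines $\max_{\Theta_B}\operatorname{tr}(\mathcal I(\theta)^{-1})$ within $(1+\kappa)/2<\kappa$ on every connected comparison graph.

### 4.2 The Minimax Risk

The gap in the FIM carries over to the risk at finite sample sizes.

**Theorem 4.2** (Large samples). *Fix $B>1$, $1\le\gamma<\kappa(B)$ and $\varepsilon>0$. It is NP-hard to approximate $\mathcal R$ within $\gamma$, even for uniform questionnaires with $W=I$ and $\mu_Q\le1+\varepsilon$. The common count may be any sufficiently large constant, or any fixed positive integer power of $m$.*

Taking the count $m^2$ shows that the factor $\kappa$ in Remark 3.1(i) is optimal. With fewer responses the loss becomes polynomial, although the FIM still varies only by a constant factor over $\Theta_B$.

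**Theorem 4.3** (Small samples). *For every $B>1$ there is $c(B)>0$, with $c(B)\ge1-50B^{-1/4}$, such that it is NP-hard to approximate $\mathcal R$ within $d^{c(B)}$. This holds for full questionnaires with $\mu_Q\le10$ and $N\asymp d\log d$.*

The proofs are in Sections 6.3 and 6.4.

**Remark 4.2.** Li and Xu call bounds matching when they agree up to logarithms and functions of $B$. By Theorem 4.3, no pair of polynomial-time bounds on $\mathcal R$ matches in this sense on all full questionnaires. A restriction such as their sample-size threshold is therefore needed whatever criterion replaces the trace. Moreover, no guarantee of the form $O_B(d^{1-\varepsilon})$ can hold for all $B$.

### 4.3 Questionnaire Design

One might hope to find a good questionnaire without evaluating its risk. Given a pool and a budget $N$, let $\mathcal R_{\rm opt}$ be the least minimax risk among questionnaires with $N$ responses.

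**Theorem 4.4.** *Fix $B>1$.*

*(i) For every $\varepsilon>0$ there is $C$ such that, whenever $N\ge Cm^2$, a rounded A-optimal design has $\mathcal R\le(1+\varepsilon)\kappa\,\mathcal R_{\rm opt}$. It can be computed in polynomial time.*

*(ii) Let $\gamma<\kappa$. Suppose a polynomial-time algorithm returns a questionnaire with $\mathcal R\le\gamma\,\mathcal R_{\rm opt}$ whenever $N$ exceeds some fixed polynomial in $m$. Then P = NP.*

The proof is in Section 6.5.

## 5 Concluding Remarks

The criterion of Li and Xu treats the DM as indifferent between all alternatives. Nevertheless, for large samples it has the best worst-case guarantee available in polynomial time, both for assessing questionnaires and for choosing them. Our lower bounds concern these two tasks. They do not say that estimators are hard to compute, and they do not restrict bounds stated in terms of the FIM at the true parameter.

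Three questions remain. First, we have not determined the optimal exponent in Theorem 4.3 for a fixed $B$, only its limit as $B\to\infty$. Second, Remark 4.1(ii) shows that the ranking model has a smaller threshold, whose value we do not know. Third, our pools contain selected pairs of alternatives, and design may be easier when every pair is available.

## 6 Proofs of Main Results

We use two statistical tools, both proved in Appendix A. The first is a van Trees inequality [21] adapted to the polytope $\Theta_B$.

**Lemma 6.1.** *Suppose $\mathcal D=\{\theta:|q_\alpha^\top(\theta-\theta_0)|\le r\text{ for all }\alpha\}$ lies in $\Theta_B$, where $r>0$. Let $\bar v_\alpha=\max_{\theta\in\mathcal D}\Psi''(q_\alpha^\top\theta)$. Then every questionnaire satisfies*
$$\mathcal R\ge\operatorname{tr}(M^{-1}),\qquad M=\sum_\alpha\Big(n_\alpha\bar v_\alpha+\frac{\pi^2}{r^2}\Big)q_\alpha q_\alpha^\top .$$

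The second is the usual strong convexity argument (compare [1, Lemma 4.1] and [2]).

**Lemma 6.2.** *If $\mathcal I(\theta)\succeq H\succ0$ on $\Theta_B$, then the MLE constrained to $\Theta_B$ satisfies*
$$\mathbb E_\theta\|\hat\theta-\theta\|_H^2\le\frac{\operatorname{tr}(H^{-1}W)}{4N}\qquad(\theta\in\Theta_B).$$

### 6.1 Proof of Theorem 3.1

The lower bound is Lemma 6.1 with $\theta_0=0$ and $r=b$.

Lemma 6.2 with $H=v_BW$ gives $\mathbb E\|\hat\theta-\theta\|_W^2\le d/(4Nv_B^2)$. Since $\|x\|_2^2\le\operatorname{tr}(W^{-1})\|x\|_W^2$, we obtain $\mathcal R\le\kappa^2dF$.

For the last bound, let $\varphi$ be the logit function on $[\frac1{1+B},\frac B{1+B}]$, continued by its tangent lines. Then $\varphi$ is $v_B^{-1}$-Lipschitz and $\varphi'$ is $v_B^{-2}$-Lipschitz. Let $p_\alpha$ and $\hat p_\alpha$ be the true and empirical success rates of query $\alpha$. We have
$$\varphi(\hat p_\alpha)=q_\alpha^\top\theta+\frac{\hat p_\alpha-p_\alpha}{p_\alpha(1-p_\alpha)}+r_\alpha,\qquad \mathbb Er_\alpha^2\le\frac{\mathbb E(\hat p_\alpha-p_\alpha)^4}{4v_B^4}\le\frac1{v_B^4n_\alpha^2}.$$

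Take $\hat\theta=(NW)^{-1}\sum_\alpha n_\alpha\varphi(\hat p_\alpha)q_\alpha$. The linear part of its error is centred and has covariance at most $W^{-1}/(Nv_B)$, whose trace is $\kappa F$. By Cauchy–Schwarz, the remaining part $x$ satisfies $\|x\|_W^2\le N^{-1}\sum_\alpha n_\alpha r_\alpha^2$. Hence $\mathbb E\|x\|_2^2\le\omega\kappa F$. Minkowski's inequality completes the proof. □

### 6.2 Proof of Theorem 4.1

In this section $\mathbb E_q$ denotes the uniform average over a pool.

**Definition 6.1.** A pool is *isotropic* if $\mathbb E_q\,qq^\top=I$. It is *saturable* if some $\theta^\circ\in\mathcal V$ has $|q_\alpha^\top\theta^\circ|=1$ for all $\alpha$. It is *$\delta$-neutral* if
$$\mathbb E_q\big[(q^\top f)^2(q^\top g)^2\big]\le\delta\,\mathbb E_q(q^\top g)^2$$
for all $f,g\in\mathcal V$ with $\max_\alpha|q_\alpha^\top f|\le1$.

In a $\delta$-neutral pool, taking $g=f$ and applying Jensen's inequality gives
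$$\mathbb E_q(q^\top f)^2\le\delta\quad\text{whenever }\max_\alpha|q_\alpha^\top f|\le1.\tag{6.1}$$
In an isotropic pool, $\|q_\alpha\|_2^2\le m$ for every $\alpha$.

**Proposition 6.1.** *For each $\delta>0$ there is a polynomial-time map from Boolean formulas to isotropic pools. Satisfiable formulas give saturable pools, and unsatisfiable formulas give $\delta$-neutral pools. Up to a common scalar, all feature differences have entries in $\{-1,0,1\}$.*

*Proof.* Let $(U,E)$ be the graph from Proposition 2.1.

**STEP 1: A system of triples.** Call the elements of $\Omega=(U\cup E)\times[3]$ atoms. Form the following list $\mathcal H$ of triples:

- $\{u\}\times[3]$, once for each vertex $u$;
- $\{e\}\times[3]$, five times for each edge $e$;
- $\{(u,c),(u',c),(e,c)\}$, once for each edge $e=uu'$ and colour $c$.

Every atom lies in six triples, so $|\mathcal H|=2|\Omega|=42|E|/5$.

Given a proper colouring, assign to each edge the colour missing from its endpoints. The resulting set $K^\circ$ of atoms meets every triple exactly once.

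Suppose instead that the formula is unsatisfiable, and that $K\subseteq\Omega$ meets each triple at most once. Colour $u$ by $c$ if $(u,c)\in K$, and arbitrarily if there is no such $c$. Every monochromatic edge has an endpoint whose vertex triple is missed by $K$. Thus $K$ misses at least $c_0|E|/5=c_1|\mathcal H|$ triples, where $c_1=c_0/42$.

**STEP 2: A constant gap in every direction.** Define
$$\mathcal V_1=\Big\{g\in\mathbb R^\Omega:\sum_{i\in S}g_i\text{ is the same for all }S\in\mathcal H\Big\},$$
$$\mathcal K=\Big\{a\in\mathbb R_+^\Omega:\sum_{i\in S}a_i\le1\text{ for all }S\in\mathcal H\Big\}.$$
The space $\mathcal V_1$ contains the constant vectors. Put $\lambda=1-c_1/18$. We claim that in the unsatisfiable case, for all $a\in\mathcal K$ and $g\in\mathcal V_1$,
$$\mathbb E_S\sum_{i\in S}a_i^2\le\lambda,\qquad \sum_{i\in\Omega}a_i^2g_i^2\le\lambda\|g\|_2^2,\tag{6.2}$$
where $S$ is uniform on $\mathcal H$.

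The set $K=\{i:a_i>1/2\}$ meets each triple at most once, so it misses at least a fraction $c_1$ of them. Since $\sum_{i\in S}a_i^2\le\max_{i\in S}a_i$, the first quantity in (6.2) is at most $1-c_1/2$.

For the second, let $s$ be the common triple sum of $g$, and put $X=\sum_{i\notin K}g_i^2$. A missed triple $S$ satisfies $s^2\le3\sum_{i\in S}g_i^2$. Summing over missed triples gives $|\Omega|s^2\le9X/c_1$.

A triple $\{i,j,l\}$ with $i\in K$ satisfies $g_i^2\le3(s^2+g_j^2+g_l^2)$. Summing over these triples gives $\sum_{i\in K}g_i^2\le|\Omega|s^2+3X$. Hence $\|g\|_2^2\le13X/c_1$, and
$$\sum_ia_i^2g_i^2\le\|g\|_2^2-\tfrac34X\le\lambda\|g\|_2^2 .$$

**STEP 3: The pool.** Fix an even $t$ with $3(t+1)\lambda^{t-1}\le\delta$. The attributes are the words in $\Omega^t$. The parameter space $\mathcal V=\mathcal V_1^{\otimes t}$ consists of the functions on $\Omega^t$ that belong to $\mathcal V_1$ in each variable separately. It is defined by polynomially many linear equations.

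Take a complete ternary tree of depth $t$. Label each internal node with a triple from $\mathcal H$, and label its three outgoing edges with the atoms of that triple. The root-to-leaf paths spell a set $\mathcal L$ of $3^t$ distinct words. For every labelling and every choice of signs $\xi\in\{\pm1\}^{\mathcal L}$, include the feature difference $\sum_{x\in\mathcal L}\xi_xe_x$. Since $t$ is constant, the pool has polynomial size.

Under a uniform labelling, each word belongs to $\mathcal L$ with probability $\nu=(3/|\Omega|)^t$. Thus $\mathbb E_q\,qq^\top=\nu I$. Multiplying by the integer $\nu^{-1/2}$ makes the pool isotropic and affects neither saturability nor neutrality. We continue without this scaling.

In the satisfiable case, exactly one word of each $\mathcal L$ lies in $(K^\circ)^t$. The indicator of $(K^\circ)^t$ belongs to $\mathcal V$, so the pool is saturable.

**STEP 4: Amplification.** Suppose the formula is unsatisfiable and $\max_\alpha|q_\alpha^\top f|\le1$. Because all signs occur, $\sum_{x\in\mathcal L}|f_x|\le1$ for every labelling. Define a function on words by
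$$h(x)=|f_x|\quad(|x|=t),\qquad h(w)=\max_{S\in\mathcal H}\sum_{i\in S}h(wi)\quad(|w|<t).$$
Then $h(\emptyset)\le1$. Moreover, $h(wi)=h(w)a_i^w$ for some $a^w\in\mathcal K$, where we take $a^w=0$ if $h(w)=0$.

By induction and the first inequality in (6.2), the expected sum of $f_x^2$ over the leaves of a random subtree below a word $w$ is at most $\lambda^{t-|w|}h(w)^2$.

Write $x_{\le j}$ for the prefix of $x$ of length $j$. Condition on $x\in\mathcal L$ and on the labels along its path. The subtrees branching off that path remain uniformly labelled. The two that branch off below $x_{\le j}$ have roots whose values $h^2$ sum to at most $h(x_{\le j})^2$. Consequently,
$$\phi(x):=\mathbb E\Big[\sum_{x'\in\mathcal L}f_{x'}^2\ \Big|\ x\in\mathcal L\Big]\le h(x)^2+\sum_{j=0}^{t-1}\lambda^{t-j-1}h(x_{\le j})^2.$$

Now let $g\in\mathcal V$. Apply the second inequality in (6.2) to the variable $x_j$, with all other variables fixed. This gives
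$$\sum_xh(x_{\le j})^2g_x^2\le\lambda\sum_xh(x_{\le j-1})^2g_x^2\le\dots\le\lambda^j\|g\|_2^2 .$$
Therefore $\sum_x\phi(x)g_x^2\le(t+1)\lambda^{t-1}\|g\|_2^2$.

Independent uniform signs satisfy
$$\mathbb E\big[(\xi^\top u)^2(\xi^\top u')^2\big]\le3\|u\|_2^2\|u'\|_2^2.\tag{6.3}$$
Averaging first over signs and then over labellings, we obtain
$$\mathbb E_q\big[(q^\top f)^2(q^\top g)^2\big]\le3\nu\sum_x\phi(x)g_x^2\le\delta\nu\|g\|_2^2=\delta\,\mathbb E_q(q^\top g)^2.\qquad\square$$

The next lemma controls the coherence level. For pools $\mathcal P$ and $\mathcal Z$, let $\mathcal P\oplus\mathcal Z$ be the list of all pairs $(q,z)$.

**Lemma 6.3.** *Fix $\delta>0$. Given an integer $D_0\ge1$, one can construct, in time polynomial in $D_0$, a pool $\mathcal Z$ in some $\mathbb R^D$ with $D\ge D_0$. It is symmetric and isotropic, and all its vectors have squared norm $D$. If $\mathcal P$ is saturable, so is $\mathcal P\oplus\mathcal Z$. If $\mathcal P$ is $\delta$-neutral, then $\mathcal P\oplus\mathcal Z$ is $8\delta$-neutral.*

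To prove Theorem 4.1, apply Proposition 6.1 and Lemma 6.3 with $\delta=\varepsilon^2/8$ and $D_0=\lceil m/\varepsilon\rceil$. The sum is isotropic, and $\mu_Q\le(m+D)/D\le1+\varepsilon$. For binary attributes, omit the padding and the scaling.

If the pool is saturable, then $\theta=b\theta^\circ$ proves (i).

Otherwise the pool is $\varepsilon^2$-neutral. Fix $\theta\in\Theta_B$ and $g\ne0$. Let $\widetilde{\mathbb E}$ be the average over the pool with weights proportional to $(q^\top g)^2$. Neutrality and Cauchy–Schwarz give $\widetilde{\mathbb E}|q^\top\theta|\le\varepsilon b$. Since $\Psi''(\eta)\ge\frac14e^{-|\eta|}$, Jensen's inequality yields
$$\frac{g^\top\mathcal I(\theta)g}{g^\top Wg}=\widetilde{\mathbb E}\,\Psi''(q^\top\theta)\ge\tfrac14B^{-\varepsilon}.\tag{6.4}$$
This proves (ii). □

### 6.3 Proof of Theorem 4.2

We may decrease $\varepsilon$, so assume $\varepsilon<1/2$. Use the pool just constructed, and present each query $n\ge\pi^2/(\varepsilon^3b^2v_B)$ times.

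In the unsatisfiable case, Lemma 6.2 with $H=\frac14B^{-\varepsilon}I$ gives $\mathcal R\le B^{2\varepsilon}F$.

In the satisfiable case, apply Lemma 6.1 with $\theta_0=(1-\varepsilon)b\theta^\circ$ and $r=\varepsilon b$. On $\mathcal D$, all log odds have absolute value in $[(1-2\varepsilon)b,b]$. Since $|(\log\Psi'')'|\le1$, we have $\bar v_\alpha\le B^{2\varepsilon}v_B$. Also $\pi^2/r^2\le\varepsilon nv_B$. Hence
$$\mathcal R\ge\frac{\kappa F}{B^{2\varepsilon}+\varepsilon}.$$
The ratio of the two bounds exceeds $\gamma$ when $\varepsilon$ is small enough. Since $F=4d/N$ is known, an approximation within $\gamma$ decides satisfiability. □

### 6.4 Proof of Theorem 4.3

We attach many nuisance parameters to each query of the hard pool and make their mean the target. One query with small log odds suffices to estimate this mean. When no query has small log odds, the following lemma hides the mean.

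For $|y|\le b/2$, let $P_y$ be the joint law of independent $\operatorname{Binomial}(T,\Psi'(y-b/2))$ and $\operatorname{Bernoulli}(\Psi'(2y))$ variables.

**Lemma 6.4.** *Let $k\ge1$ be an integer, let $p_1=1/(1+B)<p_2\le1/2$, and put*
$$\varrho=\frac{\sqrt{p_2}-\sqrt{p_1}}{\sqrt{p_2}+\sqrt{p_1}}.$$
*There are distributions $\pi_\pm$ on $[-b/2,b/2]$ with means $\pm\Delta$ such that*
$$\Delta\ge\frac{\varrho^{k+4}}{2B(k+4)},\qquad \operatorname{TV}\Big(\int P_y\,d\pi_+,\int P_y\,d\pi_-\Big)\le\sum_{l>k}\binom Tl(2p_2)^l .$$

**STEP 1: The questionnaire.** Since $\sqrt B<(1+B)/2$, we can fix $\zeta>0$ such that $\rho=b/2+3\zeta$ satisfies
$$e^\rho<\min\{(1+B)/2,\ 2\sqrt B\}.\tag{6.5}$$
Let $(q_\alpha)_{\alpha\in[m]}$ be the pool of Proposition 6.1 with $\delta=\zeta^2/b^2$. By repeating the list, we may assume that $m$ exceeds any given constant.

In Step 4 we choose an integer $T$ and a perfect square $J$ with $T\asymp\log J\asymp\log m$ and $\tau:=\sqrt J/(mT^2)\ge1$. The new parameter is
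$$\theta=(u,y,w)\in\mathcal V\times\mathbb R^{m\times J}\times\mathbb R .$$
Put $\eta_\alpha=q_\alpha^\top u$, $\beta=w/J$ and $\bar y_\alpha=J^{-1}\sum_jy_{\alpha j}$. We specify the queries by their log odds, which are linear in $\theta$.

| Type | Index | Log odds | Count |
|---|---|---|---|
| 1 | $\alpha$ | $\eta_\alpha$ | $J$ |
| 2 | $(\alpha,j)$ | $\eta_\alpha+y_{\alpha j}$ | $T$ |
| 3 | $(\alpha,j)$ | $2y_{\alpha j}$ | $1$ |
| 4 | $\alpha$ | $\tau(\beta-\bar y_\alpha)$ | $T$ |

These queries span the parameter space. We have $mJ\le d\le3mJ$ and $mJT\le N\le mJ(T+3)$, so $N\asymp d\log d$.

If $q=\sum_ic_iq_i$ is a combination of queries with counts $n_i$, Cauchy–Schwarz gives $q^\top(NW)^{-1}q\le\sum_ic_i^2/n_i$. For types 1, 2 and 4 this is at most $1/T$. A type 3 query is twice the difference of a type 2 and a type 1 query, which gives at most $8/T$. Hence $\mu_Q\le8(T+3)/T\le10$.

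**STEP 2: Unsatisfiable formulas.** Let $P(x)=\sum_{l\le T}c_lx^l$ be any polynomial, and set
$$e_P=\max_{|\eta|\le\rho}|P(\tanh(\eta/2))-\eta|,\qquad s_P=\sum_l|c_l|.$$
We claim that
$$\mathcal R\lesssim mJ^2e_P^2+mJs_P^2+m^3T^4J.\tag{6.6}$$

Fix $\theta\in\Theta_B$. Then $|y_{\alpha j}|\le b/2$, $|\beta-\bar y_\alpha|\le b/\tau$ and $|\beta|\le2b$. Isotropy gives $\|u\|_2\le b$. By (6.1), some $\alpha$ has $|\eta_\alpha|\le\zeta$.

Estimate $\eta_\alpha$ from the type 1 responses by $\hat\eta_\alpha=\varphi(\hat p_\alpha)$, with $\varphi$ as in Section 6.1. Its mean squared error is $\lesssim1/J$. Let $\hat\alpha$ minimize $|\hat\eta_\alpha|$, and call $\alpha$ *good* if $|\eta_\alpha|\le3\zeta$. If every $\hat\eta_\alpha$ has error at most $\zeta$, then $\hat\alpha$ is good. So $\hat\alpha$ fails to be good with probability $\lesssim m/J$.

Let $Y^{(1)},\dots,Y^{(T)}$ be the type 2 responses for $(\alpha,j)$, and put
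$$Z_{\alpha j}=\sum_{l\le T}c_l\prod_{i\le l}(2Y^{(i)}-1).$$
These variables are independent and bounded by $s_P$. Their means are $P(\tanh((\eta_\alpha+y_{\alpha j})/2))$.

Let $\hat\beta_\alpha$ be $J^{-1}\sum_jZ_{\alpha j}-\hat\eta_\alpha$, clipped to $[-2b,2b]$. For good $\alpha$ we have $|\eta_\alpha+y_{\alpha j}|\le\rho$, and hence
$$\mathbb E(\hat\beta_\alpha-\beta)^2\lesssim e_P^2+s_P^2/J+1/J+\tau^{-2}.$$
Summing over good $\alpha$ and adding the failure event bounds $\mathbb E(\hat\beta_{\hat\alpha}-\beta)^2$ by a constant times $m$ times the right side. The estimator $(0,0,J\hat\beta_{\hat\alpha})$ now gives (6.6), because its first two components contribute $\lesssim mJ$.

**STEP 3: Satisfiable formulas.** Suppose that $k$ and $p_2$ make the TV bound in Lemma 6.4 at most $J^{-2}$. We claim that
$$\mathcal R\ge J^2\Delta^2/4.\tag{6.7}$$

Define two priors, indexed by $\pm$. Both fix $u=(b/2)\theta^\circ$, so that every $\eta_\alpha$ equals $b/2$ or $-b/2$. Set $\beta=\pm\Delta$, and draw the $y_{\alpha j}$ independently as follows.

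- If $\eta_\alpha=-b/2$, draw $y_{\alpha j}$ from $\pi_\pm$.
- If $\eta_\alpha=b/2$, draw $-y_{\alpha j}$ from $\pi_\mp$.

In both cases $\mathbb Ey_{\alpha j}=\beta$. The log odds of types 1, 2 and 3 lie in $[-b,b]$.

The type 1 responses have the same law under both priors. For each $(\alpha,j)$, Lemma 6.4 applies to the responses of types 2 and 3, after exchanging successes and failures when $\eta_\alpha=b/2$. Thus the first three types together have TV distance at most $m/J$.

Each type 4 log odds has expected absolute value at most $\tau b/(2\sqrt J)=b/(2mT^2)$. Replacing all type 4 responses by independent fair coins therefore changes each mixture by at most $b/(8T)$ in TV. By Markov's inequality, each prior gives mass at most $1/(2T^2)$ to the complement of $\Theta_B$.

After conditioning both priors on $\Theta_B$, the two response laws have TV distance at most $m/J+b/(4T)+1/T^2\le1/2$. The coordinate $w$ equals $J\Delta$ under one prior and $-J\Delta$ under the other. Le Cam's inequality gives (6.7).

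**STEP 4: Choice of $T$ and $J$.** Put $a=\tanh(\rho/2)$ and $\varrho_0=\tanh(\rho/4)$, so that $a=2\varrho_0/(1+\varrho_0^2)\ge\varrho_0$.

*Every $B>1$.* Let $\mathsf T_l$ be the Chebyshev polynomials. The Fourier series of $\log(1\pm2\varrho_0\cos\vartheta+\varrho_0^2)$ give
$$2\operatorname{artanh}x=4\sum_{l\text{ odd}}\frac{\varrho_0^l}{l}\,\mathsf T_l(x/a)\qquad(|x|\le a).$$
Let $P$ be the truncation at degree $T$. By the three-term recurrence, the absolute values of the coefficients of $\mathsf T_l$ sum to at most $3^l$. Hence $e_P\lesssim\varrho_0^T$ and $s_P\lesssim3^T$.

Take $J=A^T$, where $A\ge9/\varrho_0^2$ is a fixed perfect square. In the unsatisfiable case, (6.6) gives $\mathcal R\lesssim m^3T^4J^2\varrho_0^{2T}$.

In Lemma 6.4 take $k=T$ and $p_2=1/2$. The TV bound is then zero, and (6.5) gives
$$\varrho=\tanh\Big(\tfrac14\log\tfrac{1+B}2\Big)>\varrho_0 .$$
In the satisfiable case, (6.7) gives $\mathcal R\gtrsim J^2\varrho^{2T}/T^2$.

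Choose $T=C\lceil\log_2m\rceil$ with a large integer constant $C$. The ratio of the two bounds then exceeds $(\varrho/\varrho_0)^T$, while $d\le A^{2T}$. This proves hardness with the positive exponent $\log(\varrho/\varrho_0)/(2\log A)$.

*Large $B$.* Assume $50B^{-1/4}<1$. Take $J=m^{2C}$ and an integer $T$ between $\frac12\sqrt B\log J$ and $\sqrt B\log J$.

Let $P$ be the Taylor polynomial of $2\operatorname{artanh}x$ of degree $T$. By (6.5), $a\le\exp(-2e^{-\rho})\le e^{-1/\sqrt B}$. Hence $e_P^2\lesssim a^{2T}\le1/J$, and $s_P\le2T$. In the unsatisfiable case, $\mathcal R\lesssim m^3T^4J$.

In Lemma 6.4 take $p_2=B^{-1/2}$ and $k=\lceil8\log J\rceil$. Then
$$\sum_{l>k}\binom Tl(2p_2)^l\le e^{-k}(1+2ep_2)^T\le J^{-2},\qquad \varrho\ge\frac{1-B^{-1/4}}{1+B^{-1/4}}\ge e^{-3B^{-1/4}}.$$
In the satisfiable case, $\mathcal R\gtrsim J^{2-48B^{-1/4}}/\log^2J$. Since $d\le3mJ$, the ratio of the two bounds exceeds $d^{1-50B^{-1/4}}$ when the constant $C$ is large enough.

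Both constructions have polynomial size. Let $c(B)$ be the larger of the available exponents. □

### 6.5 Proof of Theorem 4.4

**Proof of (i).** Let $A^\star$ be the minimum of $\operatorname{tr}\big((\sum_\alpha\xi_\alpha q_\alpha q_\alpha^\top)^{-1}\big)$ over probability vectors $\xi$. Lemma 6.1 with $\theta_0=0$ and $r=b$ gives
$$\mathcal R_{\rm opt}\ge\frac{A^\star}{N/4+\pi^2m/b^2}.$$

Fix a small $\delta>0$. Solve the convex program for $A^\star$ within a factor $1+\delta$, and replace its solution $\xi$ by $\xi'=(1-\delta)\xi+\delta/m$. For $N\ge m/\delta^2$, rounding gives counts $n_\alpha\ge(1-\delta)N\xi'_\alpha$ with total $N$. Then
$$F\le\frac{4(1+\delta)A^\star}{(1-\delta)^2N},\qquad\sum_\alpha\frac1{n_\alpha}\le\frac{m^2}{(1-\delta)\delta N}.$$
Theorem 3.1 proves (i) when $\delta$ is small and $C$ is large.

**Proof of (ii).** Choose $\delta\in(0,1/2)$ with $(1-\delta)^8B^{-4\delta}\kappa>\gamma$. Fix integers $k\ge\kappa/\delta$ and $L$ with $L^2\ge k\kappa/\delta$.

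**STEP 1: A pool with $k$ parts.** Given $k$ formulas, use Proposition 6.1 to build isotropic pools $\mathcal P_j$ in spaces $\mathcal V_j$, each saturable or $(\delta^2/8)$-neutral. Take $\mathcal Z$ from Lemma 6.3, with parameter $\delta^2/8$ and $D\ge L^2\max_j|\mathcal P_j|/\delta$.

The new parameter space is $\mathcal V_1\oplus\dots\oplus\mathcal V_k\oplus\mathbb R^D$, with coordinate projections $\Pi_1,\dots,\Pi_k,\Pi_0$. Part $j$ of the new pool consists of the vectors $Lq+z$ with $q\in\mathcal P_j$ and $z\in\mathcal Z$. Its second moment matrix is $L^2\Pi_j+\Pi_0$. Every query has squared norm at most $(1+\delta)D$.

Let $m$ be the size of the new pool. Choose a polynomially bounded $N$ above the algorithm's threshold, with
$$N\ge\max\{km/\delta^2,\ \pi^2m/(\delta^3b^2v_B)\}.$$
In Steps 2 and 3, suppose that exactly one formula, with index $j^\star$, is unsatisfiable.

**STEP 2: A good questionnaire exists.** Spread weight $1-\delta$ evenly over part $j^\star$, and a further weight $\delta/k$ evenly over each part. Rounding to integer counts loses at most a factor $1-\delta$ on each query.

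Part $j^\star$ is $\delta^2$-neutral on its span. By (6.4), the first share of the weight contributes at least $\frac14(1-\delta)^2B^{-\delta}\Pi_0$ to $\mathcal I(\theta)$ for every $\theta\in\Theta_B$. By (2.1), the share $\delta/k$ of part $j$ contributes at least
$$(1-\delta)v_B(\delta/k)L^2\,\Pi_j\succeq\tfrac14(1-\delta)\Pi_j .$$
Hence $\mathcal I(\theta)\succeq\frac14(1-\delta)^2B^{-\delta}I$ on $\Theta_B$. Lemma 6.2 gives
$$\mathcal R_{\rm opt}\le\frac{4D}{N}\cdot\frac{(1+\delta)B^{2\delta}}{(1-\delta)^4}.\tag{6.8}$$

**STEP 3: Every good questionnaire favours part $j^\star$.** Suppose a questionnaire gives at most $N/k$ responses to that part. Apply Lemma 6.1 with $r=\delta b$ and
$$\theta_0=\frac{(1-\delta)b}{L}\sum_{j\ne j^\star}\theta_j^\circ ,$$
where $\theta_j^\circ$ saturates $\mathcal P_j$. Then $\bar v_\alpha\le B^{2\delta}v_B$ outside part $j^\star$, and $\bar v_\alpha\le1/4$ inside it. Therefore
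$$\operatorname{tr}M\le(1+\delta)D\Big(NB^{2\delta}v_B+\frac N{4k}+\frac{\pi^2m}{r^2}\Big)\le(1+\delta)^3B^{2\delta}v_BND .$$
Now $\mathcal R\ge\operatorname{tr}(M^{-1})\ge D^2/\operatorname{tr}M$. Comparing with (6.8) gives $\mathcal R/\mathcal R_{\rm opt}\ge(1-\delta)^8B^{-4\delta}\kappa>\gamma$.

Consequently, a part $\hat\jmath$ that receives the fewest responses from the algorithm differs from $j^\star$.

**STEP 4: Deciding satisfiability.** Given formulas $\psi_1,\dots,\psi_k$, apply the construction to the $k$ formulas $\bigvee_{i\ne j}\psi_i$ and compute $\hat\jmath$. If $\psi_j$ is the only satisfiable formula among the $\psi_i$, then $j^\star=j$, so $\hat\jmath\ne j$. Deleting $\psi_{\hat\jmath}$ therefore never changes whether the list contains a satisfiable formula.

To decide a given formula, keep a list of its restrictions. Substitute both values of the next variable in each member, and delete members as above until fewer than $k$ remain. After all variables have been substituted, the answer can be read off. Each round makes at most $k$ calls to the algorithm, so the procedure takes polynomial time. □

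## Appendix A: Proofs of Auxiliary Results

### A.1 Proof of Lemma 6.1

We multiply copies of the classical squared-cosine prior, one for each query. Zero query vectors may be discarded. Put
$$c(u)=\cos^2\Big(\frac{\pi u}{2r}\Big)\mathbf 1\{|u|\le r\},\qquad u_\alpha=q_\alpha^\top(\theta-\theta_0),$$
and take the prior density $\varpi(\theta)\propto\prod_\alpha c(u_\alpha)$.

This density is supported on the compact set $\mathcal D$ and has a Lipschitz gradient. Thus $\int\nabla^2\varpi=0$, and its information matrix is
$$\mathcal J:=\int\frac{\nabla\varpi\,\nabla\varpi^\top}{\varpi}=-\int\varpi\,\nabla^2\log\varpi=\frac{\pi^2}{2r^2}\sum_\alpha\mathbb E\Big[\frac1{c(u_\alpha)}\Big]q_\alpha q_\alpha^\top .$$

The density of $u_\alpha$ on $[-r,r]$ is proportional to $c(u)h(u)$, where $h$ is the marginal of the product of the other factors. That product is even and log-concave. By Prékopa's theorem that marginals of log-concave functions are log-concave [22], $h$ is even and log-concave too.

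Both $c$ and $h$ are therefore nonincreasing in $|u|$. Chebyshev's integral inequality gives $\int_{-r}^rch\ge\frac12\int_{-r}^rh$. Hence $\mathbb E[1/c(u_\alpha)]\le2$, and $\mathcal J\preceq(\pi^2/r^2)\sum_\alpha q_\alpha q_\alpha^\top$.

Let $G$ be the gradient in $\theta$ of the log joint density of $\theta$ and the responses. For any estimator, integration by parts gives $\mathbb E[(\hat\theta-\theta)G^\top]=I$. Also
$$\mathbb E\,GG^\top=\mathcal J+N\,\mathbb E\,\mathcal I(\theta)\preceq M .$$
The matrix Cauchy–Schwarz inequality yields $\mathbb E[(\hat\theta-\theta)(\hat\theta-\theta)^\top]\succeq M^{-1}$. Taking traces proves the lemma. □

### A.2 Proof of Lemma 6.2

The normalized negative log-likelihood $\ell$ has Hessian $\mathcal I$. Put $x=\hat\theta-\theta$. Optimality over the convex set $\Theta_B$ gives $\nabla\ell(\hat\theta)^\top x\le0$. Hence
$$\|x\|_H^2\le(\nabla\ell(\hat\theta)-\nabla\ell(\theta))^\top x\le\|\nabla\ell(\theta)\|_{H^{-1}}\|x\|_H .$$
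The vector $\nabla\ell(\theta)$ is centred, with covariance $\mathcal I(\theta)/N\preceq W/(4N)$. Dividing by $\|x\|_H$, squaring and taking expectations proves the claim. □

### A.3 Proof of Lemma 6.3

Fix an integer $s\ge\max\{2,4/\delta\}$, and put $h=\lceil\sqrt{D_0}\rceil$ and $D=h^2s^2$. Split the coordinates into $h^2$ blocks of size $s^2$. For each block include two kinds of vectors:

- $h$ times each sign vector on the block;
- $\pm hs\,e_i$ for each coordinate $i$ of the block.

All these vectors have squared norm $D$. Within each block and kind, the second moment matrix is $h^2$ times the identity on that block. So $\mathcal Z$ is symmetric and isotropic.

Suppose $\max_z|z^\top f|\le1$. Let $\tilde f$ and $\tilde g$ be $h$ times the restrictions of $f$ and $g$ to a block. Then $\|\tilde f\|_1\le1$ and $\|\tilde f\|_\infty\le1/s$, so $\|\tilde f\|_2^2\le1/s$.

By (6.3), the average of $(z^\top f)^2(z^\top g)^2$ over the first kind is at most $3\|\tilde g\|_2^2/s$. Over the second kind it is at most $\|\tilde g\|_2^2$, and this kind has relative frequency at most $2s^22^{-s^2}\le1/s$. Hence $\mathcal Z$ is $\delta$-neutral.

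If $\theta^\circ$ saturates $\mathcal P$, then $(\theta^\circ,0)$ saturates the sum.

Now let $\mathcal P$ be $\delta$-neutral, and suppose $|q^\top f+z^\top f'|\le1$ for all pairs. By symmetry of $\mathcal Z$, both $X=q^\top f$ and $X'=z^\top f'$ are bounded by one. Put $Y=q^\top g$ and $Y'=z^\top g'$. Neutrality, (6.1) and the independence of $q$ and $z$ give
$$\mathbb E[(X+X')^2(Y+Y')^2]\le4\,\mathbb E[(X^2+X'^2)(Y^2+Y'^2)]\le8\delta\,\mathbb E(Y^2+Y'^2).$$
The last expression equals $8\delta\,\mathbb E(Y+Y')^2$, because $\mathbb EY'=0$. □

### A.4 Proof of Lemma 6.4

Parameterize by $p=\Psi'(y-b/2)$, so that $y=\operatorname{logit}p+b/2$. The range $p\in[p_1,p_2]$ corresponds to a subset of $[-b/2,b/2]$.

The Bernoulli component of $P_y$ takes the value $i$ with probability $Q_i(p)/Q(p)$, where
$$Q_0=(1-p)^2,\qquad Q_1=Bp^2,\qquad Q=Q_0+Q_1 .$$
We have $Q\ge1/2$ on $\mathbb R$ and $Q\le B$ on $[0,1]$.

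**STEP 1: An annihilating measure.** Let $K\in\{k+3,k+4\}$ be odd. Put $\bar p=(p_1+p_2)/2$, $\ell=(p_2-p_1)/2$ and $t_i=\bar p+\ell\cos(i\pi/K)$. Define
$$\Lambda(f)=\frac1K\sum_{i=0}^K{}''\,(-1)^if(t_i),$$
where the first and last terms are halved. This signed measure has total absolute mass one.

By discrete orthogonality of cosines, $\Lambda$ annihilates polynomials of degree below $K$ and takes the value one on $\mathsf T_K((p-\bar p)/\ell)$. It is therefore $\ell^K2^{1-K}$ times the divided difference at the nodes $t_i$.

Let $z\notin[p_1,p_2]$, and write $x=(z-\bar p)/\ell$ and $|x|=\cosh s$. The node polynomial is
$$\prod_i(z-t_i)=\ell^{K+1}2^{1-K}(x^2-1)\,\mathsf U_{K-1}(x),$$
where $\mathsf U_{K-1}$ is the Chebyshev polynomial of the second kind. It is even because $K$ is odd. Hence
$$\Lambda\Big(\frac1{z-p}\Big)=\frac{\ell^K2^{1-K}}{\prod_i(z-t_i)}=\frac1{\ell\sinh s\,\sinh Ks}>0 .$$

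**STEP 2: Separation of the means.** For $0<p<1$,
$$\operatorname{logit}p=\int_{\mathbb R\setminus[0,1]}\Big(\frac1{z-p}-\frac1{z-1/2}\Big)dz,$$
since both sides vanish at $p=1/2$ and have the same derivative. Both $Q(p)$ and $(Q(p)-Q(z))/(z-p)$ are polynomials in $p$ annihilated by $\Lambda$. Therefore
$$\Lambda(Q\operatorname{logit})=\int_{\mathbb R\setminus[0,1]}Q(z)\,\Lambda\Big(\frac1{z-p}\Big)dz\ \ge\ \frac12\int_{s_0}^\infty\frac{ds}{\sinh Ks}\ \ge\ \frac{\varrho^K}{K}.$$
Here we kept only $z<0$ and substituted $z=\bar p-\ell\cosh s$. The endpoint satisfies $\cosh s_0=\bar p/\ell$, that is, $e^{-s_0}=\varrho$.

The signed measure $Q\Lambda$ has total mass zero, and its positive and negative parts each have mass at most $B/2$. Normalize these parts to probability measures $\tilde\pi_\pm$. Their means in the variable $y$ satisfy $y_+-y_-\ge2\varrho^K/(BK)$.

Let $\pi_\pm$ be the equal mixture of $\tilde\pi_\pm$ and the point mass at $y=-(y_++y_-)/2$. Their means are $\pm(y_+-y_-)/4$, which proves the bound on $\Delta$.

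**STEP 3: Closeness of the response laws.** Expand
$$\binom Tjp^j(1-p)^{T-j}=\sum_lc_{jl}p^l .$$
Then $|c_{jl}|=\binom Tl\binom lj$, so $\sum_j|c_{jl}|=2^l\binom Tl$.

For $l\le k$ and $i\in\{0,1\}$, the function $p^lQ_i/Q$ has the same integral under $\tilde\pi_+$ and $\tilde\pi_-$, because $\Lambda(p^lQ_i)=0$. The terms with $l>k$ contribute at most $\sum_{l>k}\binom Tl(2p_2)^l$ to the TV distance. Mixing with a common point mass does not increase that distance. □
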